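# An exact pseudogap and slow relaxation in wide recurrent networks with sparse binary gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary update gate can bring an otherwise chaotic random recurrent network to rest. Linear theory calls the resting state marginally stable because closed units do not move. The open units, however, are strictly stable, with a squared gain $r<1$, which suggests exponential relaxation. We analyze the nonlinear approach to rest for the discrete-time network with Gaussian couplings, at infinite width, started from a Gaussian state with the fixed-point variance. We prove a dichotomy whenever the squared steps of the network are summable. Either the squared distance to the final state is of order $r^t$, or it is at least $t^{-1-o(1)}$ and the final state has a pseudogap. In the second case, the squared mismatch stored in closed units within $y$ of the gate threshold is $(1-r)y^2(1+o(1))$. This is the coefficient at which a slow avalanche of gate openings has branching ratio one. We exclude the exponential case when $r<1/4$. Hence, for every gain above the chaotic transition and every sufficiently high gate threshold, the network tunes itself to this critical state. For unbiased gates we obtain only the dichotomy.

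## I. Introduction

Multiplicative gates distinguish the recurrent neural networks (RNNs) used in practice [1,2] from the classical additive model. The additive random network becomes chaotic above a critical gain [3], and its collective dynamics are slow only near that gain.

Krishnamurthy, Can and Schwab [4] found that a switch-like update gate changes this picture. In their theory the Jacobian at a fixed point has one marginal mode for each closed unit. The open units contribute a disc of eigenvalues, whose squared radius we call $r$. They concluded that for $r<1$ the network settles on a marginally stable state with no tuning of parameters. The corresponding spectrum for the gated recurrent unit (GRU) appears in [5]. Can and Krishnamurthy [6] described the phenomenon as self-organized criticality, and Goto et al. [7] carried it over to associative memories.

These accounts leave open in what sense the state is critical. The marginal modes exist simply because a closed unit does not move. The other modes are separated from instability by a gap, so linear theory gives a finite relaxation time [6]. This is unlike mechanisms in which feedback pins the spectral edge itself [8].

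Linearization also omits the events that select the final state. A closed unit holds an old value while its input drifts. When its gate reopens, the unit jumps. The jump moves all the other gates, and more of them open.

We show that these events can make the network critical in an exact sense. We work in discrete time and at infinite width, with a binary gate and a Gaussian initial state of fixed-point variance. Suppose that the network freezes and that $r<1/4$. Both conditions hold at any gain above the chaotic transition once the gate threshold is high enough. Then two things follow:

- The density of mismatch held by closed units vanishes linearly at the threshold, in the integrated sense of Eq. (6) below. Its slope supplies precisely the gain $1-r$ that the open units lack.
- The squared distance to the final state is at least $t^{-1-o(1)}$, however large the spectral gap.

For a freezing network with $r\ge1/4$, the same conclusions hold unless relaxation proceeds at exactly the linear rate.

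Pseudogaps that saturate a stability bound are a central idea in the physics of glasses [9,10]. The closest precedent is the Hébraud–Lequeux model of amorphous solids [11], in which stress is postulated to diffuse at a rate set by yielding events. Sollich, Olivier and Bresch [12] used a boundary-layer expansion to show that its yield rate decays as $t^{-2}$, and the picture in Sec. III C parallels theirs. In our setting diffusion is not postulated. The network is deterministic once its couplings are drawn, and its gate inputs are non-Markovian, so the diffusion has to be derived. We know of no earlier prediction of this pseudogap for gated networks.

## II. A recurrent network with a binary update gate

We use the network of [4] with unit time step, an instantaneous binary update gate, and the output gate fixed at $1/2$:

$$h_i(t+1)=h_i(t)+\mathbf 1\{z_i(t)>b\sqrt q\}\,[-h_i(t)+R_i(t)],\tag{1}$$

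$$R_i(t)=\tfrac12\sum_jJ^h_{ij}\phi(h_j(t)),\qquad z_i(t)=\sum_jJ^z_{ij}\phi(h_j(t)).$$

Here $\phi(x)=\tanh(g_hx)$, the couplings are independent $\mathcal N(0,1/N)$ variables, and $b\in\mathbb R$ is the gate threshold. In the variables $\phi(h_i)$ this is the GRU of [5] with a binary update gate and a constant reset gate.

Throughout we take $g_h>2$, the chaotic side of the ungated transition. Let $Z$ be a standard Gaussian with distribution function $\Phi$, and let $q>0$ solve $q=\mathbb E\,\phi(\sqrt qZ/2)^2$. The initial values $h_i(0)$ are independent $\mathcal N(0,q/4)$ variables, independent of the couplings. Define

$$\mu=\Phi(-b),\qquad \chi=\tfrac14\mathbb E\,\phi'(\sqrt qZ/2)^2,\qquad r=\mu\chi .$$

Thus $\mu$ is the fraction of open gates, and $r<1$ is the marginal-stability condition of [4].

We always take $N\to\infty$ before $t\to\infty$. By Theorem 5.4 of [13], the population average of any bounded measurable function of $h_i(0)$ and finitely many $R_i(t),z_i(t)$ converges almost surely to a Gaussian expectation. In the limit, $h(0)$, $R$ and $z$ are independent and centered, with

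$$\mathbb E\,z(s)z(t)=4\,\mathbb E\,R(s)R(t)=\mathbb E\,\phi(h(s))\phi(h(t)).$$

Let $x_t=z(t)/\sqrt q-b$ be the margin of the gate, so that the gate is open when $x_t>0$. Let $t^*$ be the last open time up to $t$, with $t^*=-1$ if there is none. Setting $R(-1)=h(0)$, we have $h(t+1)=R(t^*)$. By induction, $\mathbb E\,\phi(h(t))^2=q$ for all $t$.

Our order parameter is

$$D(s,t)=\frac{\mathbb E[\phi(h(s))-\phi(h(t))]^2}{2q}=1-\operatorname{Cov}(x_s,x_t),$$

extended by $D(-1,-1)=0$ and $D(-1,t)=1$ for $t\ge0$. Conditioning on the gate gives the closed recursion

$$D(s+1,t+1)=\mathbb E\,F\big(D(s^*,t^*)\big),\qquad s,t\ge-1.\tag{2}$$

Here $2qF(d)=\mathbb E[\phi(X)-\phi(X')]^2$ for a centered Gaussian pair with variances $q/4$ and correlation $1-d$. The Hermite expansion of $\phi$ writes $1-F(d)$ as a convex combination of odd powers of $1-d$. So $F$ is strictly increasing, concave and $C^2$ on $[0,1]$, with $F(0)=0$, $F(1)=1$ and $F'(0)=\chi$.

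## III. Critical freezing and its consequences

### A. Condition for freezing

Put $d_t=D(t-1,t)$. We say that the network *freezes* if $\sum_td_t<\infty$. Let

$$p_b=\Phi(b)^2-\Phi'(b)\,[\,b\Phi(b)+\Phi'(b)\,].\tag{3}$$

This is the probability that the centered stationary Gaussian process with covariance $(1-|v|)_+$ stays below $b$ on a unit interval [14].

**Proposition 1.** *The network freezes if $\chi(1-p_b)<1$.*

We use this criterion only to identify parameters to which the main theorem applies.

### B. The pseudogap and the rate of relaxation

A freezing network converges in mean square (Appendix A). Its normalized squared distance to the final state is $\varepsilon_t=\lim_{n\to\infty}D(t,n)$. The squared mismatch finally stored near the threshold is

$$S(y)=\lim_{t\to\infty}\lim_{N\to\infty}\frac1N\sum_i\big[\phi(R_i(t))-\phi(h_i(t))\big]^2\,\mathbf 1\{0\le b\sqrt q-z_i(t)<y\}.\tag{4}$$

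**Theorem 2.** *Suppose that the network of Sec. II freezes. Then $r<1$, and exactly one of the following holds.*

*(E) There are constants $c,C>0$ with $c\,r^t\le\varepsilon_t\le Cr^t$ for all $t$.*

*(C) For every $\delta>0$ there is $c_\delta>0$ such that*

$$\varepsilon_t\ge c_\delta\,t^{-1-\delta}\qquad(t\ge1),\tag{5}$$

*and*

$$\lim_{y\downarrow0}\frac{S(y)}{y^2}=1-r.\tag{6}$$

*If $r<1/4$, then (C) holds.*

**Corollary 3.** *If $\chi(1-p_b)<1$ and $\chi\Phi(-b)<1/4$, the network freezes and satisfies (5) and (6). For each $g_h>2$, these conditions hold for all sufficiently large $b$.*

For example, $b\ge1$ and $\chi<1.57$ suffice. At $b=1$ about 16% of the gates are open. Numerical quadrature, which is not used in any proof, translates $\chi<1.57$ into gains up to about $g_h=4.8$.

### C. Consequences for gate avalanches

The fraction of units within $y$ of the threshold is of order $y$. Equation (6) says that these units hold mismatch of order only $y^2$.

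To interpret the coefficient, imagine moving the final activity diffusively by a mean-square amount $v$. The open units respond with a mean-square change $rv$. By the reflection principle, a closed unit at depth $y$ opens with probability $\mathbb P(\sqrt v|Z|>y)$, and it then releases its mismatch. We therefore define the branching ratio of a slow avalanche as

$$\mathcal B(v)=r+v^{-1}\,\mathbb E\,S(\sqrt v\,|Z|).$$

Since $S$ is bounded, (6) and dominated convergence give the following.

**Corollary 4.** *In case (C), $\mathcal B(v)\to1$ as $v\downarrow0$, whatever the gain and threshold.*

The proof of Theorem 2 follows a simple picture. Use the accumulated squared displacement as a clock. In this clock the stored mismatch diffuses in the margin $x$ and is absorbed at $x=0$. Open units supply a fraction $r$ of each step, so the absorbed flux must supply the remaining $1-r$. The flux equals the slope of the density, which gives (6).

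A discrete step overshoots the threshold by about $\sqrt{d_t}$, and this acts as a displacement of the absorbing wall [15]. For a heat equation with prescribed flux, that displacement must vanish at least linearly with the remaining clock time $\varepsilon_t$. Thus $d_t$ is at most about $\varepsilon_t^2$, which gives (5). Appendices A–F make these steps rigorous.

## IV. Phase diagram

The results divide the $(g_h,b)$ plane, for $g_h>2$, as follows.

| Parameters | What is proved |
|---|---|
| $\chi(1-p_b)<1$, $r<1/4$ | Freezing, with (C) |
| $\chi(1-p_b)<1$, $r\ge1/4$ | Freezing, with (E) or (C) |
| $\chi(1-p_b)\ge1$, $r<1$ | Theorem 2 applies if the network freezes |
| $r\ge1$ | No freezing |

Unbiased gates with $\chi<1.09$ lie in the second row.

## V. Discussion

*Significance of the pseudogap.* The proposal of [4,6] was that gating produces criticality without fine-tuning. Corollary 3 proves such a statement on an open set of parameters. The quantity that tunes itself is invisible to the Jacobian, because gate openings do not appear in the linearization.

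*Significance for timescales.* In the region of Corollary 3, the spectral gap gives no bound on the settling time. Raising the threshold sends $r$ to zero, yet the exponent in (5) does not change.

*What remains open.* We expect $1/t$ to be the generic rate, but we prove only the lower bound. We do not know whether (E) ever occurs, and we have not excluded it for unbiased gates. The proofs do not cover continuous time, smooth gates, other initial variances, or $t\to\infty$ at fixed $N$.

## Appendix A: Details of the mean-field theory

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on $g_h$, $b$, and any exponent or test function fixed in the argument.

We use the following Gaussian facts [16].

- *Slepian's inequality.* Increasing the covariances of a Gaussian vector, at fixed means and variances, increases the probability that it lies below a given vector. In particular, such events are positively correlated when all covariances are nonnegative.
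- *The Cameron–Martin formula.* If $L$ is centered and jointly Gaussian with $x$, then $\mathbb E[e^LH(x)]=e^{\operatorname{Var}L/2}\,\mathbb EH(x+\operatorname{Cov}(L,x))$.
- *A maximal inequality.* If the mean-square increments of a Gaussian process are $O(|v-v'|)$, then its oscillation over an interval of length $v$ exceeds $K\sqrt v$ with probability $O(e^{-cK^2})$. This follows from the Sudakov–Fernique and Borell inequalities.

**Lemma 5.** *For $-1\le a\le s\le t\le n$, we have $0\le D(s,t)\le D(a,n)\le1$ and*

$$D(a,n)+D(s,t)\le D(a,t)+D(s,n).\tag{A1}$$

*Proof.* Both properties survive composition with the increasing concave function $F$, the nondecreasing time change $t\mapsto t^*$, and averaging. They also survive adjoining the point $-1$ at distance one from all the others. Induction using (2) proves the claim. ∎

Taking $s=t$ in (A1) shows that $D$ satisfies the triangle inequality.

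*Proof of Proposition 1.* Put $\tau_n=d_1+\dots+d_n$, so that $D(s,t)\le\min(1,|\tau_t-\tau_s|)$. Sum (2) over consecutive times. The first opening contributes $1$. Each pair of consecutive open times $s<t\le n$ contributes at most $\chi\min(1,\tau_t-\tau_s)$.

The sum of these minima is at most the measure of the set of $v\in[0,\tau_n]$ such that $\tau_s\in[v-1,v]$ for some open time $s$. By Slepian's inequality, each $v$ lies in this set with probability at most $1-p_b$. Hence $\tau_{n+1}\le1+\chi(1-p_b)\tau_n$, and $\tau_n$ is bounded. ∎

**From now on we assume that the network freezes.** Let $\omega_t=\sum_{s>t}d_s$. Then $\varepsilon_t\le\omega_t\to0$, so the state converges in mean square.

### 1. The linear rate is a lower bound

The gate is open at time $t$ with probability $\mu$. So (2) and Lemma 5 give $D(s+1,t+1)\ge\mu F(D(s,t))$. In particular $d_t>0$ and $d_{t+1}\ge rd_t-Cd_t^2$. If $r\ge1$, this forces $d_t\gtrsim1/t$, which is not summable. Thus $r<1$.

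The $n$th iterate of $\mu F$ at $d\in[0,1]$ is at most $r^n$. It is therefore at least $cr^nd$, because the relative losses along the orbit are summable. Using also $F(d)\ge d$, we obtain

$$X_{t+1}\ge\mu X_t,\qquad X_{t+n}\gtrsim r^nX_t\qquad\text{for each of }X=d,\ \omega,\ \varepsilon.\tag{A2}$$

By Slepian's inequality, a gate never opens with probability at least $p_b^{\lceil\omega_0\rceil}>0$. By (2) this probability equals $1-\varepsilon_0$. So $\varepsilon_0<1$, while $\varepsilon_{-1}=1$.

### 2. Two representations of the gate

Attach independent centered Gaussians $\gamma_I$ to the intervals $I\subset\{0,1,\dots\}$, with variances

$$\operatorname{Var}\gamma_{[a,n]}=D(a-1,n)+D(a,n+1)-D(a,n)-D(a-1,n+1),$$

$$\operatorname{Var}\gamma_{[a,\infty)}=\varepsilon_{a-1}-\varepsilon_a .$$

These are nonnegative by Lemma 5. Their sum over $I\supset[s,t]$ telescopes to $1-D(s,t)$. We may therefore take

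$$x_t=-b+\sum_{I\ni t}\gamma_I.\tag{A3}$$

The variable $G=\gamma_{[0,\infty)}/(1-\varepsilon_0)$ has covariance $1$ with every $x_t$.

Next let $\xi=\lim x_t$, which has law $\mathcal N(-b,1)$. Define $U_t$ by $x_t=(1-\varepsilon_t)(\xi+U_t)$. Then $U$ is independent of $\xi$, its mean is $O(\varepsilon_t)$, and

$$\operatorname{Cov}(U_s,U_t)=\frac{\varepsilon_s+\varepsilon_t-D(s,t)-\varepsilon_s\varepsilon_t}{(1-\varepsilon_s)(1-\varepsilon_t)}\ge0.\tag{A4}$$

Also $\mathbb E(U_s-U_t)^2\lesssim|\omega_s-\omega_t|$. A gate that is not constant on $[t,\infty)$ has $|\xi|\le\sup_{s\ge t}|U_s|$. The maximal inequality gives

$$\mathbb P\Big(\sup_{s\ge t}|U_s|>K\sqrt{\omega_t}\Big)\lesssim e^{-cK^2},\qquad \mathbb P(\text{gate not constant on }[t,\infty))\lesssim\sqrt{\omega_t}.\tag{A5}$$

So almost every gate is eventually constant. Equation (2) holds with $t=\infty$ if we set $\infty^*=\lim t^*$.

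## Appendix B: Balance of the stored mismatch

Put $\lambda_s=F(\varepsilon_{s-1})-F(\varepsilon_s)$, so that $0\le\lambda_s\le\chi d_s$ and $\lambda_0>0$. Define the *stress* of a unit by

$$W_t=F(\varepsilon_{t^*})-F(\varepsilon_t)=\sum_{s=0}^t\lambda_s\mathbf 1\{\text{closed on }[s,t]\}.$$

It lies in $[0,1]$, is nonincreasing in each $x_s$, and obeys $W_t=(W_{t-1}+\lambda_t)\mathbf 1\{x_t\le0\}$.

Write $M_t(y)=\mathbb E[W_t;\,\xi>-y]$ for $t\le\infty$. Conditioning on the gate in (4) gives

$$S(y)=2q\,M_\infty(y/\sqrt q).\tag{B1}$$

The stress released at time $t$ and its overshoot moments are

$$j_t^{(k)}=\mathbb E[W_{t-1}x_t^k;\,x_t>0],\qquad j_t=j_t^{(0)}.$$

**Lemma 6.** *We have $d_{t+1}=rd_t+j_t+e_t$, where $\sum_{s>t}|e_s|\lesssim\omega_t^{3/2}$.*

*Proof.* With $a=(s-1)^*$, Eq. (2) gives $d_{s+1}=\mathbb E[F(D(a,s));\,x_s>0]$. Compare the integrand with $W_{s-1}+F(d_s)$. The two agree when $a=s-1$.

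At the first reopening after $t$ they differ by $O(\omega_t)$, since $|D(a,s)-\varepsilon_a|\le\varepsilon_s$. At later reopenings both are $O(\omega_a-\omega_s)$, and these amounts sum to $O(\omega_t)$. By (A5), a reopening after $t$ has probability $O(\sqrt{\omega_t})$. Finally, $\mu F(d_s)=rd_s+O(d_s^2)$. ∎

**Lemma 7.** *(a) For $t\le\infty$ and $y\ge\sqrt{\varepsilon_t}$, we have $M_t(y)\lesssim y^2$.*

*(b) Let $y\ge\sqrt{\omega_t}$, and let $x$ be a fixed convex combination of $x_{t-1}$ and $x_t$. Let $L$ be centered and jointly Gaussian with the gate, with $\operatorname{Var}L\le A$ and $|\operatorname{Cov}(L,x_s)|\le Ay$ for all $s$. Then*

$$\mathbb E[W_{t-1}e^{|L|};\,x>-y]\le C_Ay^2 .$$

*Proof.* (a) On $\{\xi>0\}$ we have $\infty^*=\infty$. So (2) gives $M_t(0)\le\varepsilon_{t+1}$.

Let $A_n=\max_{s\le n}M_s(\sqrt{\varepsilon_s})/\varepsilon_s$. For $\sqrt{\varepsilon_t}\le y\le1$, take the last $s\le t$ with $\varepsilon_s\ge y^2$. Then $\varepsilon_s\le y^2/\mu$ and $W_t\le W_s+\chi\varepsilon_s$. Hence

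$$M_t(y)\le C(A_t+1)y^2,$$

and this bound is trivial for $y>1$.

Put $\sigma=\sqrt{\varepsilon_t}$. By (A3), $\xi=\xi'+\sigma Z$, where $\sigma Z=\sum_{a>t}\gamma_{[a,\infty)}$ is independent of $(\xi',W_t)$. Splitting according to the size of $\xi'/\sigma$ gives, for any integer $K\ge1$,

$$M_t(\sigma)\le\frac{M_t(0)}{\Phi(-K)}+2\sum_{k\ge K}\Phi(1-k)\,M_t((k+1)\sigma).$$

For a large fixed $K$ this yields $A_n\le C+(A_n+1)/2$. So $A_n$ is bounded, which proves (a), including the case $t=\infty$.

(b) We may assume $y\le1$. Let $H=\min(1,e^{\xi/y})$. Part (a) gives $\mathbb E[W_{t-1}H]\lesssim y^2$. Also

$$\mathbf 1\{x>-y\}\le He^{1+|x-\xi|/y}.$$

By Lemma 5, $(x-\xi)/y$ satisfies the hypotheses on $L$. Since $e^{|L|}\le e^L+e^{-L}$, it suffices to bound $\mathbb E[W_{t-1}He^L]$.

The variable $L'=L+AyG$ has covariances with the gate in $[0,2Ay]$. Its Cameron–Martin shift lowers $W_{t-1}$ and multiplies $H$ by at most $e^{2A}$. Hence $\mathbb E[W_{t-1}He^{L'}]\lesssim y^2$. On $\{|G|\le1/y\}$ we have $e^L\le e^{A+L'}$. The complement contributes $O(e^{-c/y^2})$ by Cauchy–Schwarz. ∎

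If $W_{t-1}>0$, then $x_{t-1}\le0$. Taking $L=(x_t-x_{t-1})/\sqrt{d_t}$ in (b) therefore gives

$$\mathbb E[W_{t-1};\,x_t>K\sqrt{d_t}]\lesssim\omega_te^{-K}\qquad(K\ge0).\tag{B2}$$

Define the persistence probability $\pi_t(y)=\mathbb P(U_s\le-y\text{ for all }s\le t)$. If this event occurs and $0<\xi<y$, then the gate is closed on $[0,t]$ and $W_t\ge\lambda_0$. Part (a) gives

$$\pi_t(y)\lesssim y\qquad(y\ge\sqrt{\varepsilon_t}).\tag{B3}$$

*Case (E) requires $r\ge1/4$.* Suppose that $\varepsilon_t\asymp r^t$. Then $\operatorname{Var}U_s\asymp r^s$, and Slepian's inequality gives

$$\pi_t(\sqrt{\varepsilon_t})\ge\prod_{s=0}^t\Phi\big(-Cr^{(t-s)/2}-Cr^{s/2}\big)\gtrsim2^{-t}.$$

By (B3), $2^{-t}\lesssim r^{t/2}$. Thus $r\ge1/4$.

## Appendix C: The gate becomes Brownian

**From now on we assume that (E) fails.** By (A2), $\omega_t/r^t\to\infty$. It remains to prove (C).

For $0\le a<t$, define

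$$\Gamma(a,t)=D(a,t-1)+d_t-D(a,t).$$

By Lemma 5 it lies in $[0,d_t]$ and is nonincreasing in $a$. It measures the correlation of step $t$ with the steps since time $a$. For $a\le t$, its tail sum is

$$Q(a,t)=\sum_{s>t}\Gamma(a,s)=D(a,t)+\omega_t-\varepsilon_a .$$

Put $\kappa_t=Q(t,t)=\omega_t-\varepsilon_t$, and note that $Q(a,t)\le\min(\omega_t,\kappa_a)$.

**Lemma 8.** *We have*

$$Q(a+1,t+1)\le rQ(a,t)+C\omega_t\sqrt{\omega_a}+\sum_{a<s\le t}\lambda_s\,\mathbb P(\text{closed on }[s,t],\text{ opens after }t).\tag{C1}$$

*Moreover, $\kappa_t=o(\omega_t)$.*

*Proof.* By (2), the left side is the expectation of

$$F(D(a^*,t^*))+\sum_{s>t}F(D((s-1)^*,s^*))-F(D(a^*,\infty^*)).$$

This vanishes if the gate is closed at all times after $t$. If the gate is open throughout $[a,\infty)$, which has probability at most $\mu$, it is at most $\chi Q(a,t)+C\omega_a\omega_t$.

The remaining event has probability $O(\sqrt{\omega_a})$. On it, all terms of the sum after the first open time beyond $t$ add up to at most $\chi\omega_t$. If $t^*\le a$, then $a^*=t^*$, and monotonicity bounds the whole expression by $\chi\omega_t$. If $t^*>a$, monotonicity bounds it by $F(\varepsilon_{t^*})+\chi\omega_t\le W_t+2\chi\omega_t$. In that case only indices $s>a$ contribute to $W_t$. This proves (C1).

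Taking $a=t$ and iterating from a time $t_0$ gives

$$\kappa_t\le r^{t-t_0}\kappa_{t_0}+C\sum_{t_0\le s<t}r^{t-s}\omega_s^{3/2}.$$

The first term is $o(\omega_t)$. Group the others by the dyadic size $v$ of $\omega_s$. Each group is bounded by a constant times its last term, hence by $C\sqrt v\,\omega_t$ using (A2). So $\limsup\kappa_t/\omega_t\lesssim\sqrt{\omega_{t_0}}$ for every $t_0$. ∎

The next lemma shows that long steps help a sampled Brownian motion to survive.

**Lemma 9.** *Let $B$ be standard Brownian motion, and let $1=v_0<\dots<v_n$. Suppose that $m$ of the ratios $v_k/v_{k-1}$ are at least $1+\eta$. Then*

$$\mathbb P(B(v_k)>2\text{ for all }k\le n)\ge c\,v_n^{-1/2}e^{\vartheta m},$$

*where $c>0$ is absolute and $\vartheta>0$ depends only on $\eta$.*

*Proof.* Let $\mathcal S_k$ be the event of survival through $v_k$, and put $H_k=\mathbb E[B(v_k)-2;\,\mathcal S_k]$.

On a finite grid, the Brownian density restricted to $\mathcal S_k$ is log-supermodular. Increasing functions are therefore positively correlated under it [17]. So conditioning further on $\{B>2\text{ throughout }[1,v_k]\}$ can only raise the mean of $B(v_k)$. Under this stronger conditioning the mean is $O(\sqrt{v_k})$, by optional stopping and reflection. Thus

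$$H_k\le C\sqrt{v_k}\,\mathbb P(\mathcal S_k).$$

By Markov's inequality, $B(v_k)-2\le2C\sqrt{v_k}$ on at least half of $\mathcal S_k$.

Now $H_{k+1}-H_k=\mathbb E[(2-B(v_{k+1}))_+;\,\mathcal S_k]\ge0$. For a long step this is at least $c_\eta\sqrt{v_k}\,\mathbb P(\mathcal S_k)\ge c_\eta H_k/C$. So $H_n\ge H_0e^{\vartheta m}$, and the displayed bound finishes the proof. ∎

Put $u_t=d_t/\omega_t$, so that $\omega_{t-1}/\omega_t=1+u_t$. Let $n_\eta(t)=\#\{1\le s\le t:u_s\ge\eta\}$.

**Lemma 10.** *For all $\delta,\eta>0$,*

$$\pi_t(\sqrt{\omega_t})\gtrsim\omega_t^{1/2+\delta},\qquad n_\eta(t)=o(\log(1/\omega_t)).$$

*Proof.* Fix a large $\Lambda$. Working backward from $t$, cut time into windows $[s',s'']$ with $\omega_{s'}/\omega_{s''}\in[\Lambda,\Lambda/\mu]$.

On a late window, (A4) and Lemma 8 show that the mean and covariance of $U_s/\sqrt{\omega_{s''}}$ are uniformly close to those of $\sqrt2B(\omega_s/\omega_{s''})$. By the maximal inequality, both maxima are approximated in probability on a net with boundedly many points. The two maxima can therefore be coupled to differ by $o(1)$ in probability.

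Lemma 9 now shows that, on every sufficiently late window, $U\le-\sqrt{\omega_{s''}}$ throughout with probability at least

$$\tfrac c2\,(\omega_{s''}/\omega_{s'})^{1/2}\exp\{\vartheta[n_\eta(s'')-n_\eta(s')]\}.$$

The remaining initial segment has length bounded in terms of $\Lambda$. Multiplying over the windows by Slepian's inequality gives

$$\pi_t(\sqrt{\omega_t})\ge c_\Lambda\,\omega_t^{1/2+C/\log\Lambda}e^{\vartheta n_\eta(t)}.$$

Since $\Lambda$ is arbitrary, this proves the first claim. Comparison with (B3) proves the second. ∎

**Lemma 11.** *For every $\delta>0$ and all $0\le a\le t$, we have $Q(a,t)\lesssim\omega_t^{1-\delta}\sqrt{\omega_a}$.*

*Proof.* Put $y=\sqrt{\omega_t}\log(3+1/\omega_t)$. By (A5), the probability in (C1) is at most

$$\mathbb P(\text{closed on }[s,t],\ |\xi|\le y)+C\omega_t.$$

If $\omega_s<y^2$, the first term is at most $Cy\le Cy^2/\sqrt{\omega_s}$. Otherwise, Slepian's inequality gives, for $\xi\le y$,

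$$\mathbb P(\text{closed on }[0,t]\mid\xi)\ge\pi_s(\sqrt{\omega_s})\,\mathbb P(\text{closed on }[s,t]\mid\xi).$$

Lemmas 7(a) and 10 then bound that term by $Cy^2\omega_s^{-1/2-\delta}$. Since $\sum_{s>a}d_s\omega_s^{-1/2}\lesssim\sqrt{\omega_a}$, we obtain

$$Q(a+1,t+1)\le rQ(a,t)+C\omega_t^{1-2\delta}\sqrt{\omega_a}.$$

Iterate down to $Q(0,t-a)\le\omega_{t-a}$. For $n\le s\le t$, Lemma 10 gives

$$\omega_{s-n}/\omega_s\le(1+\eta)^n\mu^{-n_\eta(t)}\lesssim(1+\eta)^n\omega_t^{-\delta}.$$

Choose $\eta$ with $r(1+\eta)^{3/2}<1$, sum the geometric series, and rename $\delta$. ∎

## Appendix D: A heat equation for the stress

Let $a_0=0$, and let $a_{n+1}$ be the first time at which $\varepsilon\le\varepsilon_{a_n}/2$. *Block $n$* is the set $a_n<t\le a_{n+1}$. On it, $\omega_t\asymp v_n:=\varepsilon_{a_n}$. Define

$$Z_n=\frac1{v_n-v_{n+1}}\sum_{a_n<a\le a_{n+1}}\gamma_{[a,\infty)}.$$

Then $\operatorname{Var}Z_n\lesssim1/v_n$. The covariance $\operatorname{Cov}(Z_n,x_s)$ rises from $0$ for $s\le a_n$ to $1$ for $s\ge a_{n+1}$.

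Let $k_v(x)=(4\pi v)^{-1/2}e^{-x^2/4v}$. For a Schwartz function $\psi$, a scale $0<y\le1$ and $m\in\{1,2\}$, put

$$\psi_y(x)=y^{-1}\psi(x/y),\qquad\Psi(v,x)=\partial_x^m(\psi_y*k_v)(x).$$

Then $\Psi_v=\Psi_{xx}$. With $\ell^2=v+y^2$,

$$|\partial_x^i\Psi(v,x)|\le C_i\,\ell^{-m-i-1}(1+x^2/\ell^2)^{-2}.\tag{D1}$$

**Lemma 12.** *The quantity*

$$\mathbb E[W_\infty\Psi(0,\xi)]+\sum_{t\ge1}\mathbb E[W_{t-1}\Psi(\omega_t,x_t);\,x_t>0]$$

*is $O(1)$ if $m=1$. It is $O(y^{-\delta})$ for every $\delta>0$ if $m=2$.*

*Proof.* Write $\Psi_t=\Psi(\omega_t,x_t)$, $W=W_{t-1}$ and $\ell^2=\omega_t+y^2$. The recursion for the stress gives

$$W_t\Psi_t-W\Psi_{t-1}+W\Psi_t\mathbf 1\{x_t>0\}=\lambda_t\Psi_t\mathbf 1\{x_t\le0\}+W(\Psi_t-\Psi_{t-1}).$$

Taking expectations and summing the left side gives the quantity in the lemma, up to $O(1)$. The first term on the right has expectation $O(d_t\ell^{-m})$. It remains to bound $I_t=\mathbb E[W(\Psi_t-\Psi_{t-1})]$. Block $0$ contributes $O(1)$, so let $t$ lie in block $n\ge1$.

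Put $\Delta=x_t-x_{t-1}$. Interpolate along $v=\omega_{t-1}-\theta^2d_t$ and $x=x_{t-1}+\theta\Delta$:

$$I_t=\int_0^1\mathbb E\big[W(\Delta\Psi_x-2\theta d_t\Psi_{xx})\big]\,d\theta.$$

The variable $\Delta+d_tG$ has covariance $2\theta d_t$ with $x$, and covariance $\Gamma(a,t)$ with $x_a$ for $a<t$. Temporarily replace the indicators in $W$ by smooth decreasing functions. Gaussian integration by parts turns the integrand into

$$-d_t\,\mathbb E[GW\Psi_x]+\sum_{a<t}\Gamma(a,t)\,\mathbb E[(\partial_aW)\Psi_x].\tag{D2}$$

The sum is the non-Markovian correction. To bound it, introduce

$$L=\Gamma(a_{n-1},t)\,G+\sum_{i\le n-2}\Gamma(a_i,t)\,(G-Z_{i+1}).$$

Monotonicity of $\Gamma$ gives $\operatorname{Cov}(L,x_a)\ge\Gamma(a,t)$ for all $a<t$. Also $\operatorname{Cov}(L,x)=\Gamma(a_{n-1},t)$.

Let $H=C\ell^{-m-2}(1+x^2/\ell^2)^{-2}$ dominate $|\Psi_x|$. Since $\partial_aW\le0$, the absolute value of the sum in (D2) is at most

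$$-\sum_{a<t}\operatorname{Cov}(L,x_a)\,\mathbb E[(\partial_aW)H]=-\mathbb E[LWH]+\Gamma(a_{n-1},t)\,\mathbb E[WH_x].$$

No derivative of $W$ remains, so the smoothing can be removed.

Lemma 7(b) gives $\mathbb E[WH]\lesssim\ell^{-m}$ and $\mathbb E[W|H_x|]\lesssim\ell^{-m-1}$. Truncating $L$ and $G$ at $C\log(2/v_n)$ standard deviations yields

$$|I_t|\lesssim\ell^{-m}\log(2/v_n)\Big[d_t+\sum_{i<n}\Gamma(a_i,t)\,v_i^{-1/2}\Big].$$

The sum of $\Gamma(a_i,t)$ over block $n$ is at most $Q(a_i,a_n)$, and $n\lesssim\log(2/v_n)$. By Lemma 11, block $n$ contributes $O\big(v_n^{1-\delta}(v_n+y^2)^{-m/2}\big)$ for every $\delta>0$. Summing over $n$ finishes the proof. ∎

## Appendix E: Step sizes and overshoots

**Lemma 13.** *We have $u_t\to0$.*

*Proof.* Apply Lemma 12 with $m=1$ and $\psi$ the standard Gaussian density. The term containing $W_\infty$ is bounded by Lemma 7(a). The other terms all have the same sign. Letting $y\downarrow0$, Fatou's lemma gives

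$$\sum_t\omega_t^{-3/2}\,\mathbb E\big[W_{t-1}x_te^{-x_t^2/4\omega_t};\,x_t>0\big]<\infty.\tag{E1}$$

So for each fixed $K$, the part of $j_t$ with $1/K<x_t/\sqrt{\omega_t}<K$ is $o(\omega_t)$. By (B2), the part with larger overshoot is $O(\omega_te^{-cK})$.

For smaller overshoots, note that $\mathbb E[W_{t-1}\mid x_t=x]$ is nonincreasing in $x$, because all covariances are nonnegative. By Lemma 7(b), its average over $[-\sqrt{\omega_t},0]$ is $O(\sqrt{\omega_t})$. This last part of $j_t$ is therefore $O(\omega_t/K)$. Hence $j_t=o(\omega_t)$.

Lemma 6 now gives

$$\frac{u_{t+1}}{1+u_{t+1}}=ru_t+o(1).$$

Since $\log(1/\omega_t)=O(t)$, Lemma 10 implies $\liminf u_t=0$. The recursion contracts near zero, so $u_t\to0$. ∎

For $t$ in block $n\ge1$, collect the error terms in

$$f_t=\big(|e_{t-1}|+|e_t|+\Gamma(a_{n-1},t)\big)/\omega_t,$$

and put $f_t=1$ on block $0$. Lemmas 6 and 11 give

$$\sum_tf_t\,\omega_t^{-\alpha}<\infty\qquad\text{for every }\alpha<\tfrac12.\tag{E2}$$

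Fix $0<\beta<1/6$ and put $p=\frac32+\beta$. Apply (B2) for $K\ge u_t^{-\beta}$, and use $j_t\le d_{t+1}+|e_t|$ and $u_t\lesssim u_{t+1}$. This bounds the second moment of the overshoot:

$$\rho_t:=\frac{j_t^{(2)}+d_t^2}{\omega_t^2}\lesssim u_{t+1}^{2-2\beta}+f_t.\tag{E3}$$

The next lemma bounds the first moment from below.

**Lemma 14.** *Let $0\le\alpha<1/2$ and $w_t=\max(\omega_t,v)^{-\alpha}$. Uniformly in $v>0$ and $T$,*

$$\sum_{t\le T}w_tu_t^p\lesssim1+\sum_{t\le T}w_t\,j_t^{(1)}\omega_t^{-3/2}.$$

*Proof.* We first show that, for all large $t$,

$$u_t^{p-1}\,\frac{j_{t-1}}{\omega_t}\lesssim j_t^{(1)}\omega_t^{-3/2}+u_t^2+f_t.\tag{E4}$$

Let $t$ lie in block $n$, and write $u=u_t$ and $\sigma=\sqrt{d_t}$. If $\Gamma(a_{n-1},t)>\sqrt u\,d_t$, then $u^{3/2}\le f_t$. In that case (E4) follows from $j_{t-1}\le d_t+|e_{t-1}|$. So assume the opposite inequality.

By (A3), write $x_t=x_{t-1}-V-Y+X$. The term $X$ collects the intervals starting at $t$. The terms $V$ and $Y$ collect the intervals $[s,t-1]$ with $s\le a_{n-1}$ and $s>a_{n-1}$, respectively. Then

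$$\operatorname{Var}X=\sigma^2,\qquad\operatorname{Var}V\le\sigma^2,\qquad\operatorname{Var}Y=\Gamma(a_{n-1},t)\le\sqrt u\,\sigma^2.$$

Consider the measure $\nu=W_{t-2}\mathbf 1\{x_{t-1}>0\}\,\mathbb P$, whose mass is $j_{t-1}$. The variable

$$L=\big(V-(\operatorname{Var}V)Z_{n-1}\big)/\sigma$$

has variance at most $2$. It has nonnegative covariance with $x_s$ for $s<t$, and zero covariance with $x_{t-1}$. The Cameron–Martin formula gives $\int e^Ld\nu\le e\,j_{t-1}$. Hence $\nu(L>2)\le j_{t-1}/2$.

Each of the following events has $\nu$-mass $O(\omega_tu^2)$:

$$x_{t-1}>u^{-\beta}\sigma,\qquad Y>\sigma,\qquad(\operatorname{Var}V)Z_{n-1}>\sigma,\qquad|G|>u^\beta/\sigma.$$

For the first, use (B2) and $d_{t-1}\lesssim d_t$. For the second and third, apply Lemma 7(b) to $Y/(u^{1/4}\sigma)$ and $\sqrt{\omega_t}Z_{n-1}$. For the fourth, the ordinary Gaussian tail bound suffices.

After removing all these events, a mass of at least $j_{t-1}/2-C\omega_tu^2$ remains, on which $V+Y\le4\sigma$. A fraction at least $cu^\beta$ of it lies in a single bin $k\sigma<x_{t-1}\le(k+1)\sigma$, with $0\le k\le u^{-\beta}$.

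On this set, decrease $\gamma_{[0,\infty)}$ by $(k+1)\sigma$. The bound on $|G|$ shows that the Gaussian density changes by a bounded factor. After the shift $x_{t-1}\in(-\sigma,0]$, and $W_{t-1}$ is at least the original $W_{t-2}$. Moreover $x_t\ge X-5\sigma$, where $X$ is independent of everything used so far. Therefore

$$j_t^{(1)}\ge c\,\sigma u^\beta\,\big(j_{t-1}/2-C\omega_tu^2\big),$$

which proves (E4).

Fix $r'\in(r,1)$. Lemmas 6 and 13 give $j_{t-1}/\omega_t\ge u_t-r'u_{t-1}-f_t$ for large $t$. Insert this in (E4), and use Young's inequality $p\,u_t^{p-1}u_{t-1}\le(p-1)u_t^p+u_{t-1}^p$. Multiply by $w_t$ and sum.

Since $1\le w_t/w_{t-1}\le1+u_t\to1$, the left side dominates a positive multiple of $\sum w_tu_t^p$, up to a bounded error. The terms $u_t^2=o(u_t^p)$ are absorbed, and (E2) controls the terms $f_t$. ∎

By (B2), overshoots larger than $2\sqrt{\omega_t}$ contribute $O(u_t^2)$ to $j_t^{(1)}\omega_t^{-3/2}$. The remaining contributions are summable by (E1). Lemma 14 with $\alpha=0$, followed by the same absorption, gives

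$$\sum_tu_t^p<\infty,\qquad\sum_tj_t^{(1)}\omega_t^{-3/2}<\infty.\tag{E5}$$

## Appendix F: Proof of the pseudogap and the relaxation bound

Take $m=2$ in Lemma 12 and expand $\Psi(\omega_t,x_t)$ to first order about $x_t=0$. In the constant term, substitute $j_t=d_{t+1}-rd_t-e_t$. By Lemma 6 and (D1), the terms $e_t$ contribute $O(\log(2/y))$.

The terms $d_{t+1}$ and $d_t$ give Riemann sums, up to $O(1)$, for

$$\int_0^{\omega_0}\Psi(v,0)\,dv=(\psi_y*k_{\omega_0})(0)-\psi_y(0)=O(1)-\frac{\psi(0)}y.$$

Both the Taylor remainders and the Riemann-sum errors are controlled by $|\Psi_v|=|\Psi_{xx}|\lesssim(v+y^2)^{-5/2}$. We obtain

$$\mathbb E[W_\infty\psi_y''(\xi)]+\sum_tj_t^{(1)}\Psi_x(\omega_t,0)=(1-r)\frac{\psi(0)}y+O\Big(y^{-\delta}+\sum_t\frac{\rho_t\,\omega_t^2}{(\omega_t+y^2)^{5/2}}\Big).\tag{F1}$$

Two choices of $\psi$ now give the two parts of (C).

### 1. The pseudogap

Let $\psi$ be the standard Gaussian density. Then $\Psi_x(v,0)=0$ and $\partial_y\psi_y=y\psi_y''$. Since $2-2\beta>p$, Eqs. (E2), (E3) and (E5) give $\sum\rho_t<\infty$. By dominated convergence, the error in (F1) is $o(1/y)$. Thus

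$$\frac d{dy}\,\mathbb E[W_\infty\psi_y(\xi)]\to\frac{1-r}{\sqrt{2\pi}}\qquad(y\downarrow0).$$

By Lemma 7(a), the expectation itself tends to zero. Integrating gives

$$\mathbb E\big[W_\infty e^{-\xi^2/2y^2}\big]\sim(1-r)y^2.$$

Karamata's theorem [18] states that a measure on $[0,\infty)$ whose Laplace transform is asymptotic to $A/s$ as $s\to\infty$ gives mass asymptotic to $Av$ to $[0,v]$ as $v\downarrow0$. Apply it to the law of $\xi^2$ weighted by $W_\infty$. Since $W_\infty=0$ when $\xi>0$, we obtain $M_\infty(y)\sim(1-r)y^2/2$. Equation (B1) now gives (6).

### 2. The relaxation bound

Let $\zeta$ be a smooth probability density supported in $[1,2]$, and take $\psi(x)=x^2\zeta(x)$. Then $\psi(0)=0$ and $W_\infty\psi_y''(\xi)=0$. The left side of (F1) equals $\Theta''(y)$, where

$$\Theta(y)=\frac1{4\sqrt\pi}\sum_tj_t^{(1)}\omega_t^{-3/2}\int\zeta(x)\,xy\,e^{-x^2y^2/4\omega_t}\,dx.$$

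By (E5), $\Theta(0)=0$ and $\Theta'$ is continuous at zero. Every term of $y\Theta'(0)-\Theta(y)$ is nonnegative, and their sum is at most $y\int_0^y|\Theta''|$. Keep only the terms with $\omega_t\le y^2$, and integrate the error in (F1). This gives

$$\sum_{t:\,\omega_t\le y^2}j_t^{(1)}\omega_t^{-3/2}\lesssim y^{1-\delta}+\sum_t\rho_t\min\big(1,y/\sqrt{\omega_t}\big).$$

Fix $0<\alpha<1/2$ and choose $\delta<1-2\alpha$. Integrate against $y^{-2\alpha-1}dy$ over $[\sqrt v,1]$. With the weights of Lemma 14, and using (E5),

$$\sum_tw_t\,j_t^{(1)}\omega_t^{-3/2}\lesssim1+\sum_tw_t\rho_t.$$

Lemma 14, (E2) and (E3) then give

$$\sum_tw_tu_t^p\lesssim1+\sum_tw_tu_t^{2-2\beta}.$$

The left side is finite by (E5), and $u_t^{2-2\beta}=o(u_t^p)$. We can therefore absorb the sum on the right, uniformly in $v$. Letting $v\downarrow0$ yields $\sum_tu_t^p\,\omega_t^{-\alpha}<\infty$.

Finally, Hölder's inequality gives

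$$\omega_n^{-\alpha/p}\lesssim1+\sum_{t\le n}u_t\,\omega_t^{-\alpha/p}\lesssim n^{1-1/p}.$$

So $\omega_n\gtrsim n^{-(1/2+\beta)/\alpha}$. By Lemma 8, $\varepsilon_n\sim\omega_n$. Taking $\beta$ close to $0$ and $\alpha$ close to $1/2$ proves (5).

Thus (C) holds whenever (E) fails. The two cases exclude each other because $r<1$, and Appendix B showed that (E) requires $r\ge1/4$. This completes the proof of Theorem 2. ∎
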